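# Grid-Free Target Recovery for Multi-Carrier Agile Radar with Missing Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-carrier agile radar sends $K$ of $M$ carriers in each of $N$ pulses, and each pulse survives interference with probability $u$. The existing guarantee covers on the order of $\sqrt{uKN/\log MN}$ scatterers, all on a prescribed grid. We remove both the square root and the grid. With high probability, one realization of the waveform stably distinguishes all scenes having up to a constant times
$$N\min\{uK,\ \log\tfrac1{1-u}\}/\log MN$$
scatterers, with arbitrary real ranges and velocities and no minimum separation. Stability is measured against an unjammed full-band radar, away from the edges of the band and of the pulse train. For every separated scene of this size, a convex program recovers the full-band response exactly. For $K\ll M\le N^{O(1)}$, and $u$ not polynomially close to $0$ or $1$, no method can improve this order.

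## I. Introduction

Frequency agility lets a radar synthesize a wide band while occupying little of it at any time. The price is an incomplete set of observations, which shrinks further when jammed pulses are discarded. A basic question is how many scatterers such a radar can handle.

Huang et al. [1], extending [2], addressed this question through the coherence of the sensing matrix. Their main result [1, Thm. 7] lets basis pursuit recover $O(\sqrt{uKN/\log MN})$ scatterers when $K\le M/2$. The square root is inherent to coherence arguments. The analysis also places every scatterer on a grid, and without a grid the coherence equals one.

Here, we determine the order of the number of scatterers without a grid. The answer is nearly linear in $N$. It also shows that, for worst-case scenes, additional carriers stop raising this order once $uK$ exceeds $\log\frac1{1-u}$. The proof first establishes a sampling inequality with a single logarithm. It then transfers that inequality to arbitrarily close scatterers, by rescaling a Hankel matrix with an optimally chosen log-concave weight.

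Section II gives the model, and Section III reviews related guarantees. Section IV contains the analysis, and Section V concludes. Longer proofs are in the appendix.

Throughout, $C,c>0$ are absolute constants that may change between lines, and $C_\eta$ depends only on $\eta$. We write $a\asymp b$ if $cb\le a\le Cb$. The $\ell_2$ norm of $f$ on a set $A$ is $\|f\|_A$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Scalar functions act entrywise on vectors, and vectors act as diagonal matrices.

## II. Signal Model and Target Recovery

### A. Received Signal Model

Let $N\ge2$, $D=MN$ and $G=\{0,\dots,M-1\}\times\{0,\dots,N-1\}$. Under the narrow relative bandwidth model of [1], a scene of $S$ scatterers has the *response*
$$f(m,n)=\sum_{l=1}^S\beta_l e^{2\pi\mathrm i(r_lm+v_ln)},\qquad (m,n)\in G.$$
The intensities $\beta_l\in\mathbb C$, ranges $r_l\in\mathbb R$ and Dopplers $v_l\in\mathbb R$ are arbitrary. The scene is *on the grid* if all $Mr_l$ and $Nv_l$ are integers. It is *separated* if $\max\{M|r_l-r_{l'}|,N|v_l-v_{l'}|\}\ge C_0$ for $l\ne l'$. Here distances are taken modulo one, and $C_0$ is a large absolute constant.

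Each pulse independently uses a uniformly random set of $K$ carriers. It independently belongs to the surviving set $\Lambda$ with probability $u\in(0,1]$. The radar observes $f$ on the set $\Omega$ of pairs $(m,n)$ such that pulse $n\in\Lambda$ uses carrier $m$. Put
$$p=uK/M,\qquad \Gamma=\min\{uK,\ \log\tfrac1{1-u}\}.$$
For $0<\alpha\le1/6$, the central region $G_\alpha$ consists of the points of $G$ for which $(m+\frac12)/M$ and $(n+\frac12)/N$ lie in $[\alpha,1-\alpha]$.

### B. Target Recovery Methods

For general scenes we allow any estimate that fits the data with at most $S$ scatterers. For scenes on the grid we use basis pursuit, as in [1].

For separated scenes we use a version of the Hankel completion method of [6]. For $i,j\in G$, let $H(f)_{ij}=f((i+j)/2)$ if $i+j\in2\mathbb Z^2$, and let $H(f)_{ij}=0$ otherwise. This complex symmetric matrix has one block per parity class, so its rank is at most $4S$. We solve
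$$\min_{f'\in\mathbb C^G}\|H(f')\|_*\quad\text{s.t. } f'=f\text{ on }\Omega.\tag{1}$$

## III. Comparison to Related Guarantees

Table I lists the closest results. Apart from [1], they use independent or uniform samples rather than missing pulses. For random supports on a grid, linear sparsity at a fixed sampling fraction is proved in [4].

**Table I. Sufficient numbers of observations, up to constants**

| Work | Scenes | Observations |
|---|---|---|
| [1], fixed $K,u$ | all, on the grid | $S^2\log D$ |
| [3] | all, on the grid | $S\log(2S)\log(2eD/S)$ |
| [5] | one separated scene, random phases, one dimension | $S\log S\log D+\log^2D$ |
| [6] | one incoherent scene | $S\log^4D$ |
| [7] | no separation, one dimension, weighted sampling | $S^4$ times logarithms |
| This paper, fixed $K,u,\alpha$ | all, no grid, no separation | $S\log D$ |

Several ideas below are borrowed.

- Random sparsification is Maurey's method.
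- The relative-entropy predictor across amplitude levels, combined with a second sample, appears in [3].
- Counting additively structured sets to save a logarithm follows Green [10].
- Lemma 3 uses creation and annihilation operators in the spirit of [11]; see also [12].
- Localizing Hankel operators near a boundary goes back to Peller and to Rochberg [13]. Fourier $\ell_1$ bounds without separation are used for denoising in [16].
- The geometry in Lemma 7 is that of Macbeath regions [14].
- Our weight is a log-concave analogue of the reweighting in [15].
- The converse uses the Dirac comb obstruction of [17].

## IV. Performance Analysis of Range-Doppler Reconstruction

### A. Preliminaries

Through Lemma 6, we identify $G$ with $\mathbb Z_M\times\mathbb Z_N$ and write $U$ for its unitary Fourier matrix. For real $s>0$, define
$$\mathcal K_s=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt s\},\qquad \|y\|_{(s)}=\max_{x\in\mathcal K_s}|\langle y,x\rangle|.$$
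Hölder's inequality and the definition give
$$\|y\|_{(s)}\le s^{1/4}\|y\|_4,\qquad \|y\|_E\le\max\{1,\sqrt{|E|/s}\}\,\|y\|_{(s)}.\tag{2}$$

Split $x\in\mathcal K_s$ into the positive and negative parts of its real and imaginary parts. This writes $x$ as the mean of a random *atom*, equal to $0$ or to one of the $4D$ vectors $2\sqrt s\,\mathrm i^ae_g$. Index $g$ has probability at most $|x_g|/\sqrt s$. A *$t$-sample* of $x$ is an average of $t$ independent atoms. It has at most $(4D+1)^t$ possible values.

The additive energy $\mathcal E(A)$ counts the solutions of $a_1+a_2=a_3+a_4$ in $A$. It equals $D\|U1_A\|_4^4$. Hence $\mathcal E^{1/4}$ is subadditive on disjoint sets, and at most $\prod_i\mathcal E(A_i)^{1/4}$ solutions have $a_i\in A_i$.

**Theorem 1** (Balog–Szemerédi–Gowers and Plünnecke–Ruzsa [8]; Sanders [9, Thm. 1.1]).

(a) *If $\mathcal E(A)\ge|A|^3/\rho$, some $A'\subset A$ has $|A'|\ge(2\rho)^{-C}|A|$ and $|A'+A'|\le(2\rho)^C|A'|$.*

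(b) *If $|A'+A'|\le\lambda|A'|$, then $|iA'-jA'|\le\lambda^{i+j}|A'|$. Moreover, $2A'-2A'$ contains a set $V=G_0+\{\sum_{i\le d}l_ig_i:|l_i|\le L_i\}$, where $G_0$ is a subgroup, $d\le C\log^6(2\lambda)$, and $|V|\ge e^{-C\log^7(2\lambda)}|A'|$.*

### B. Performance Analysis

We first count the vectors that are concentrated in both Fourier domains. The next lemma locates them roughly.

**Lemma 2.** *Let $r=bs/D\ge2$ and $0<\epsilon\le1/2$. There is a family of at most $\exp(C\epsilon^{-6}r\log D)$ sets $P\subset G$, each of size at most $b\,e^{C\log^8(r/\epsilon)}$, such that every $y\in\mathcal K_b$ has $\|U1_{P^c}y\|_{(s)}\le\epsilon$ for some member $P$.*

*Proof:* See Appendix A.

We refine this location by noisy threshold tests. The following lemma shows that the false alarms in the two domains span nearly orthogonal subspaces. Put $\varphi(z)=\min\{1,|z|\}$.

**Lemma 3.** *Let $H_1,\dots,H_t$ and an orthogonal projection $\Pi$ be commuting Hermitian matrices with $\sum_j\|H_j\|^2\le\sigma^2$. Let $H_l',\Pi'$ be another such family. Let $\gamma$ be the norm of the block matrix $(H_l'H_j)_{j,l}$. Put $Z=\sum\xi_jH_j$ and $Z'=\sum\xi_l'H_l'$, with independent standard Gaussian coefficients. If $\|\Pi'\Pi\|_F^2\le e^\ell$ for an integer $\ell\ge1$, then*
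$$\mathbb E\|\varphi(Z')\Pi'\Pi\varphi(Z)\|\le C(\sigma+\gamma\ell^2)^{1/6}.$$

*Proof:* See Appendix B.

**Lemma 4.** *For $b,s>0$ and $0<\epsilon\le1/2$, the set $\mathcal K_b$ has an $\epsilon$-net in the norm $\|U\cdot\|_{(s)}$ of size at most $\exp(C\epsilon^{-18}(bs/D)\log D)$.*

*Proof:* See Appendix C.

By conjugation, Lemmas 2 and 4 also hold for $U^*$. We use the nets to describe level sets. A *code* is a function $L$ on the subsets of $G$ with $\sum_Ae^{-L(A)}\le1$. Put $\tau_j=2^{-j}\sqrt{s/D}$ for $j\ge0$.

**Lemma 5.** *Fix $s>0$ and $0<\eta<1$. There are a code $L$, and a code $L_Q$ for each $Q\subset G$, such that every $f\in U\mathcal K_s$ has the following properties.*

(a) *There are sets $B_j$ with*
$$\sum_j\tau_j^2|B_j|\le2,\quad \sum_j\tau_j^2|\{|f|\ge8\tau_j\}\setminus B_j|\le\eta,\quad \sum_j\tau_j^2L(B_j)\le C_\eta\tau_0^2\log D.$$

(b) *For each $Q$ there are sets $A_j$ with $Q\cap B_j\cap\{|f|\ge8\tau_j\}\subset A_j\subset\{|f|\ge\tau_j\}$ and*
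$$\sum_j\tau_j^2L_Q(A_j)\le2\eta\sum_j\tau_j^2|Q\cap B_j|+C_\eta\tau_0^2\log D.$$

*Proof:* See Appendix D.

The radar is unlikely to miss any set with a short description. This yields the sampling inequality.

**Lemma 6.** *Let $0<\delta\le1/2$ and $s=cN\Gamma/\log(D/\delta)$. With probability at least $1-\delta$, every $w\in\mathbb C^G$ satisfies*
$$\|w\|_2\le Cp^{-1/2}\|w\|_\Omega+s^{-1/2}\|U^*w\|_1.\tag{3}$$

*Proof:* See Appendix E.

Off the grid, the last term of (3) is not controlled by $S$, and clustered scatterers can concentrate a response at the boundary. We therefore apply (3) to local pieces of a weighted response. From now on, addition is in $\mathbb R^2$.

Let $R=[-\frac12,M-\frac12]\times[-\frac12,N-\frac12]$. A *weight* is a continuous convex function $\psi:R\to[0,\infty)$, extended by $+\infty$ outside $R$. For $g\in G$, put
$$\Delta_g(h)=\psi(g+h)+\psi(g-h)-2\psi(g),\qquad \mathcal M_g=\{h:\Delta_g(h)\le1\},\qquad \kappa_g=|\mathcal M_g\cap\mathbb Z^2|.$$
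Let $V_g$ and $W_g$ be the sets of lattice points in $g+\mathcal M_g/12$ and $g+\mathcal M_g/6$.

Given $f\in\mathbb C^G$, let $H=e^{-\psi}H(f)e^{-\psi}$. Its Takagi factorization is $H=AA^T$ with $\|A\|_F^2=\|H\|_*$. Let $\mu(i)$ be the squared norm of row $i$ of $A$, viewed as a measure on $G$.

**Lemma 7.** *For every weight and all $g,g'\in G$, the following hold.*

(a) *If $g'\in g+\mathcal M_g/2$, then $\mathcal M_g/4\subset\mathcal M_{g'}\subset2\mathcal M_g$ and $\kappa_{g'}\asymp\kappa_g$. Each $g'$ lies in at least $c\kappa_{g'}$ of the sets $V_g$ and in at most $\kappa_{g'}$ of the sets $W_g$. In particular, $\sum_g\mu(W_g)/\kappa_g\le C\|H\|_*$.*

(b) *Some affine function $\ell$ has $\ell-\psi\ge1/2$ on $W_g$ and $\sum_G(\ell-\psi)_+\le C\kappa_g$.*

(c) *If (3) holds, then*
$$\|e^{-2\psi}f\|_{V_g}\le Cp^{-1/2}\|f\|_\Omega+C\sqrt{D/s}\;\mu(W_g)/\kappa_g.$$

*Proof:* See Appendix F.

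Choosing the weight so that $\mu$ is evenly spread gives the main result.

**Theorem 8.** *Let $0<\alpha\le1/6$, $0<\delta\le1/2$, and*
$$S\le c\,\alpha^4\,\frac{N\min\{uK,\ \log\frac1{1-u}\}}{\log(MN/\delta)}.\tag{4}$$
*With probability at least $1-\delta$, the following hold simultaneously for all scenes of at most $S$ scatterers.*

1. *Any two responses $f,f'$ satisfy*
$$\|f-f'\|_{G_\alpha}\le C\alpha^{-1}p^{-1/2}\|f-f'\|_\Omega.$$
2. *If the scene is separated, its response is the unique solution of (1).*
3. *If the scene is on the grid, basis pursuit recovers it exactly.*

*Proof:* See Appendix G.

If the noise has norm at most $\varepsilon$, part 1 bounds the error on $G_\alpha$ of any fit with residual at most $\varepsilon$ by $C\varepsilon/(\alpha\sqrt p)$. Part 1 also identifies the scatterers from noiseless data when $M\ge2$, $S\le N/4$, and the Dopplers within each scene are distinct. Indeed, $G_\alpha$ then contains $2S$ consecutive pulses on two adjacent carriers, so a Vandermonde argument applies.

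Some margin $\alpha$ is necessary. Clustered Dopplers approximate any polynomial in $n$ of degree below $S$, and a Chebyshev polynomial of degree $\gg\sqrt N\log N$ can put nearly all its energy on the first pulse.

The order in (4) cannot be improved.

**Theorem 9.** *There is a constant $c_1>0$ with the following property. Let $N$ be large, let $K\le c_1M$, and let either $u=1$ or $N^{-c_1}\le u\le1-N^{-c_1}$. With probability at least $1-e^{-N^{1/4}}$, some separated scene of at most $32N\Gamma/\log N$ scatterers has a response that vanishes on $\Omega$ but not on $G_\alpha$.*

*Proof:* Take $(a,\kappa)=(4K,u)$ if $\Gamma=uK$, and $(a,\kappa)=(1,\log\frac1{1-u})$ otherwise. Consider the carriers congruent to $\lfloor M/2\rfloor$ modulo $a$. A pulse yields no observation on them with probability at least $e^{-\kappa}$. In the first case this holds because they number at most $M/(2K)$ and $1-u/2\ge e^{-u}$.

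Let $d=\lceil4\kappa N/\log N\rceil$, so that $N^{3/4}\le d\le N/C_0$. A residue class of pulses modulo $d$ yields no such observation with probability at least $e^{-\kappa(N/d+1)}\ge N^{-1/2}$. The classes are independent, so one of them is unobserved with the stated probability.

The indicator of the product of the carrier class and this pulse class is the response of $ad\le32N\Gamma/\log N$ scatterers, with spacings $1/a$ and $1/d$. This scene is separated, and the product set meets $G_\alpha$. ∎

Theorem 8 has two further consequences.

- If individual observations survive independently with probability $u$, a case left open in [1], it holds with $\Gamma=uK$. See Appendix E.
- In the exact model of [1], the Doppler is scaled by a carrier-dependent factor. Each carrier still sees an $S$-term exponential sum, sampled independently at rate $p$. Applying the case $M=K=1$ to each carrier proves part 1 for that model when $S\le c\alpha^4pN/\log(D/\delta)$.

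## V. Conclusion

We showed that the number of scatterers that a multi-carrier agile radar handles uniformly has order $N\Gamma/\log N$, for polynomially many carriers and in the range of Theorem 9. No grid or separation is needed for stability. The constants have not been optimized. For unseparated scenes off the grid, the guarantee covers every good fit, but we do not give an efficient algorithm for finding one.

## Appendix

### A. Proof of Lemma 2

*1) Minimal sets.* Fix $k>1$. Let $A$ be minimal under inclusion among nonempty sets with $\mathcal E(A)\ge k|A|^2$. Put $a=|A|\ge2$ and $\rho=a/k\ge1$. Splitting $A$ into two proper subsets shows that $\mathcal E(A)\le4ka^2$.

We claim that half of $A$ is covered by a set of size at most $ae^{C\log^8(2\rho)}$ that is specified by $C\rho$ symbols. A symbol is an element of $G$, an integer at most $D$, or a separator.

Take $A'$ and $V$ from Theorem 1. Both $|V|$ and $|A'-V|$ are at most $(2\rho)^Ca$. By averaging, some translate $g_0+V$ meets $A$ in a set $T$ of size at least $ae^{-C\log^7(2\rho)}$. Every subgroup of $G$ has two generators, so $C\rho$ symbols specify this translate.

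We enlarge $T$ while $|T|\le a/2$. By minimality, the number of additive quadruples meeting both $T$ and $A\setminus T$ is at least
$$k\big(a^2-|T|^2-(a-|T|)^2\big)\ge ka|T|.$$
For some ordered pair of positions, a twelfth of these have the first position in $T$ and the second equal to some $z\notin T$. Let $R_z\subset A^2$ collect the pairs in the other two positions. Each row and column of $R_z$ has at most $|T|$ entries.

The set $Z=\{z:|R_z|>ka\}$ satisfies
$$\sum_{z\in Z}|R_z|\le(\mathcal E(T)\mathcal E(Z))^{1/4}\mathcal E(A)^{1/2}\le2ka\sqrt{|T||Z|}.$$
So either $|Z|\ge|T|/48^2$ or $\sum_{z\notin Z}|R_z|\ge ka|T|/24$. In both cases $\sum_z\min\{1,|R_z|/(ka)\}\ge c|T|$.

Draw independent uniform points $x_1,\dots,x_t,x_1',\dots,x_t'$ of $A$, with $t=\lceil\sqrt\rho+|T|/k\rceil$. The number of pairs $(x_i,x_l')$ in $R_z$ has mean $m=t^2|R_z|/a^2$ and second moment at most $m^2+m(1+2t|T|/a)$. It is therefore positive with probability at least $|R_z|/(|R_z|+3ka)$. Hence, for some draw, $c|T|$ new points of $A$ lie in the sets $\pm T\pm x_i\pm x_l'$. Add them to $T$.

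After $J\le C\log^7(2\rho)$ rounds, $|T|>a/2$. The sizes grow geometrically, so the set $X$ of all drawn points has size at most $C(J\sqrt\rho+a/k)\le C\rho$. The sums of an element of $\pm(g_0+V)$ and at most $2J$ elements of $\pm X$ form the claimed cover.

*2) General sets.* Let $k>0$ and $|B|\le\rho k$. We find $P$ with $\mathcal E(B\setminus P)\le k|B|^2$. If $\rho<1$, take $P=\emptyset$. If $\rho\ge1$ and $k\le1$, take $P=B$.

Otherwise, apply step 1 to minimal subsets of the uncovered part of $B$ until none remains, and let $P$ be the union of the covers. These subsets have total size at most $2|B|$. Thus, for $\rho\ge1$, there are at most $D^{C\rho}$ choices of $P$, and $|P|\le|B|e^{C\log^8(2\rho)}$.

*3) Vectors.* Order the entries of $y$ by decreasing modulus, and put $b_i=2^{-i}b/\epsilon^2$. The entries beyond position $b_0$ have $\ell_2$ norm at most $\epsilon$. Those at positions in $(b_i/2,b_i]$ have modulus at most $\sqrt{2/b_i}$.

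Apply step 2 to their index set, with $k_i=\epsilon^42^{-i/2}D/s$ and $\rho_i=\epsilon^{-6}2^{-i/2}r$. By (2), the uncovered part contributes at most $(4sk_i/D)^{1/4}=\sqrt2\,\epsilon2^{-i/8}$ to the norm. Take the union of the covers, sum over $i$, and rescale $\epsilon$. ∎

### B. Proof of Lemma 3

We work with matrix-valued functions of $(\xi,\xi')$ under the norm $\|V\|_{L^2}^2=\mathbb E\|V\|_F^2$. The operator $A=\sum H_j\partial_j$ lowers the Hermite degree by one, and $A^*=\sum H_j(\xi_j-\partial_j)$. Thus
$$Z=A+A^*,\qquad AA^*-A^*A=\sum H_j^2\preceq\sigma^2I.$$

On each Hermite degree, define $R=\sigma^2(A^*A+\sigma^2)^{-1}$ and $L=A(A^*A+\sigma^2)^{-1}$. Then
$$I-R=A^*L,\qquad 0\preceq R\preceq I,\qquad \|AR\|,\|A^*R\|\le\sigma,\qquad \|L\|\le\frac1{2\sigma}.$$
Hence $\|R\varphi(Z)\|\le\|ZR\|\le2\sigma$. Since $L$ lowers the degree by exactly one, $\|\nabla LW\|_{L^2}\le\|\nabla W\|_{L^2}/(2\sigma)$. Define $A',R',L'$ in the same way.

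Gaussian integration by parts gives
$$\langle A^*X,A'^*X'\rangle=\sum_{j,l}\langle H_l'H_j\partial_l'X,\partial_jX'\rangle.$$
It follows that
$$|\langle(I-R)W,(I-R')W'\rangle|\le\frac\gamma{4\sigma^2}\|\nabla W\|_{L^2}\|\nabla W'\|_{L^2}.$$
This holds for polynomials, and by density for bounded Lipschitz functions. For $W=\varphi(Z)V$ and $W'=\varphi(Z')V'$ we obtain
$$|\langle W,W'\rangle|\le4\sigma\|V\|_{L^2}\|V'\|_{L^2}+\frac\gamma{4\sigma^2}\|\nabla W\|_{L^2}\|\nabla W'\|_{L^2}.\tag{5}$$

Let $Y=\varphi(Z')\Pi'\Pi\varphi(Z)$ and $m_i=\mathbb E\operatorname{tr}(Y^*Y)^{2i+1}$. For $i\ge1$, take $V=(Y^*Y)^i$ and $V'=YV$. Then $\langle W,W'\rangle=m_i$. Since $\|Y\|\le1$, both $\|V\|_{L^2}^2$ and $\|V'\|_{L^2}^2$ are at most $m_{i-1}$.

By commutativity, $\|\partial_j\varphi(Z)\|\le\|H_j\|$ almost everywhere, and likewise for $Z'$. A derivative of $W$ or $W'$ has at most $2i+2$ Leibniz terms. Each keeps at least $2i-1$ undifferentiated factors $Y$ or $Y^*$. Hölder's inequality for Schatten norms therefore bounds both squared gradient norms by $2\sigma^2(2i+2)^2m_{i-1}$.

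Now (5) gives $m_i\le(4\sigma+8\gamma i^2)m_{i-1}$, and $m_0\le e^\ell$. Hence
$$\mathbb E\|Y\|\le m_\ell^{1/(4\ell+2)}\le\big(e(4\sigma+8\gamma\ell^2)\big)^{\ell/(4\ell+2)}.$$
The exponent is at least $1/6$, and $\|Y\|\le1$, so the lemma follows. ∎

### C. Proof of Lemma 4

Assume first that $r=bs/D\ge2$. We construct a family of at most $\exp(C\epsilon^{-14}r\log D)$ vectors $v$, each with $\|v\|_2\le1$, such that
$$y\in\mathcal K_b,\ \ \|Uy\|_{(s)}\ge10\epsilon\quad\Longrightarrow\quad \operatorname{Re}\langle y,v\rangle\ge\epsilon/2\ \text{ for some }v.\tag{6}$$

*1) Threshold tests.* Choose $x\in\mathcal K_s$ with $|\langle Uy,x\rangle|\ge10\epsilon$. With $\zeta(z)=\min\{1,(|z|-1)_+\}$, put
$$q=\zeta(\sqrt b\,U^*x/\epsilon),\qquad q'=\zeta(\sqrt s\,U(qy)/\epsilon).$$
Their supports $B$ and $E$ have sizes at most $b/\epsilon^2$ and $s/\epsilon^2$. Replacing $y$ by $qy$, and then $x$ by $q'x$, changes the inner product by at most $2\epsilon$ each time. Lemma 2, applied on both sides, gives sets $P,P'$ such that $U_0=1_{P'}U1_P$ satisfies $|\langle q'U_0qy,x\rangle|\ge4\epsilon$.

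Let $t=\lceil C_1\epsilon^{-14}r\rceil$ with $C_1$ large, and let $\sigma^2=4r/(\epsilon^2t)$. Define $\tilde q,\tilde q'$ by replacing $x$ and $qy$ with independent $t$-samples. Let $W,W'$ be the resulting errors in the arguments of $\zeta$. Their entries have mean zero and variance at most $\sigma^2$, and
$$|\tilde q-q|\le\varphi(W),\qquad |\tilde q'-q'|\le\varphi(W').$$

*2) False alarms.* We show that $\mathcal N(W,W')=\|\varphi(W')U_0\varphi(W)\|$ has mean at most $C\sigma^{1/6}$.

Write $W=t^{-1}\sum_j(X_j-\mathbb EX_j)$. Each $X_j$ is zero or a character times a scalar of modulus $\sigma\sqrt t$. With independent copies $X_j^\circ$ and standard Gaussians $\xi_j$, put
$$Z=\sqrt{\pi/2}\;t^{-1}\sum_j|\xi_j|(X_j-X_j^\circ).$$
Define $Z'$ in the same way. Given the original samples, each entry of $Z-W$ and $Z'-W'$ has mean zero and variance at most $9\sigma^2$. Testing on unit vectors that attain $\mathcal N(W,W')$ gives
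$$\mathbb E\mathcal N(W,W')\le\mathbb E\mathcal N(Z,Z')+6\sigma.$$

By symmetry we may replace $|\xi_j|$ with $\xi_j$. Since $\varphi$ is subadditive, so is $\mathcal N$ in each argument. Separate the two copies, and then the real and imaginary parts. This leaves sixteen terms. Given the samples, each has the form of Lemma 3 with parameter $\sqrt2\sigma$, diagonal $H_j$, Fourier multipliers $H_l'$, $\Pi=1_P$ and $\Pi'=U^*1_{P'}U$. Since $\|\Pi'\Pi\|_F^2=|P||P'|/D$, we may take $\ell\le C\log^8(r/\epsilon)$.

Let $a_j,b_l$ be the sampled indices. Put $\Theta_{jl}=\sqrt D\,U_{a_jb_l}$, with value zero if either atom is zero. Each $H_j$ is a combination of the modulations by $\pm a_j$, and each $H_l'$ of the translations by $\pm b_l$. The coefficients have modulus at most $\sigma/\sqrt t$.

Exchanging such a translation and modulation produces the factor $\Theta_{jl}$ or its conjugate. So $(H_l'H_j)_{j,l}$ is a sum of four matrices, each equal to $\Theta\otimes I$ or $\bar\Theta\otimes I$ between two block-diagonal matrices. Thus $\gamma\le4\sigma^2\|\Theta\|/t$.

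The two index distributions have $\ell_2$ norms at most $s^{-1/2}$ and $b^{-1/2}$, and so do their autocorrelations. In $\operatorname{tr}(\Theta\Theta^*)^2$, a term with distinct rows and distinct columns therefore has mean of modulus at most $\sqrt{D/(bs)}$. Hence
$$\mathbb E\|\Theta\|^4\le2t^3+t^4r^{-1/2},\qquad \mathbb E\gamma\le C\sigma^2r^{-1/8}.$$
Finally, $\ell^2r^{-1/8}\le C\epsilon^{-1/8}\le C/\sigma$. Lemma 3 and Jensen's inequality give the claimed bound.

*3) Decoding.* For large $C_1$, some samples satisfy
$$\|(\tilde q-q)y\|_2+\|(\tilde q'-q')x\|_2+\mathcal N(W,W')\le\epsilon.$$
Then $T=\tilde q'U_0\tilde q$ obeys
$$|\langle Ty,x\rangle|\ge3\epsilon,\qquad \|1_{E^c}T1_{B^c}\|\le\epsilon.\tag{7}$$

There are at most $\exp(Ct\log D)$ possible matrices $T$. For each one that occurs, fix a single pair $B_T,E_T$, of sizes at most $b/\epsilon^2$ and $s/\epsilon^2$, satisfying the second inequality in (7). Put $T_1=1_{E_T}T$ and $T_2=1_{E_T^c}T1_{B_T}$. By (7), either $\|T_1y\|_2\ge\epsilon$ or $|\langle y,T_2^*x\rangle|\ge\epsilon$. All entries of $T$ have modulus at most $D^{-1/2}$.

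In the first case, a $t$-sample of $y$ has $\mathbb E\|T_1(\tilde y-y)\|_2^2\le4b|E_T|/(Dt)\le\sigma^2$. Choose one with error at most $\epsilon/4$, and take $v=T_1^*T_1\tilde y/\|T_1\tilde y\|_2$.

In the second case, rotate $x$ by a phase to make the inner product positive. In the same way, choose a $t$-sample with $\|T_2^*(\tilde x-x)\|_2\le\epsilon/4$, and take $v=\frac23T_2^*\tilde x$. This proves (6).

*4) The net.* Given $y\in\mathcal K_b$, start with $y_0=0$. While $\|U(y-y_i)\|_{(s)}\ge20\epsilon$, apply (6) to $(y-y_i)/2$. Let $y_{i+1}$ be the Euclidean projection of $y_i+\epsilon v$ onto $\mathcal K_b$.

Each step decreases $\|y-y_i\|_2^2$ by at least $\epsilon^2$. The endpoints thus form a $20\epsilon$-net of size at most $\exp(C\epsilon^{-16}r\log D)$. Rescale $\epsilon$.

If $\epsilon^2\le r<2$, enlarge $b$ until $r=2$, which costs a factor $2\epsilon^{-2}$ in the exponent. Net points need not lie in $\mathcal K_b$. If $r<\epsilon^2$, then $\{0\}$ is a net, because $\|Uy\|_{(s)}\le\sqrt r$. ∎

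### D. Proof of Lemma 5

*1) Proof of (a).* Write $f=Ux$ and $\theta=s^{-1/2}$. Let $\operatorname{sh}(z)=z(1-\theta/|z|)_+$. The function $\Psi(y)=\frac12\|\operatorname{sh}(U^*y)\|_2^2$ is convex, with gradient $U\operatorname{sh}(U^*y)$. For $\lambda\ge1$, let $y_j$ maximize
$$\operatorname{Re}\langle f,y\rangle-\Psi(y)-\frac{\|y\|_2^2}{2\lambda}-\tau_j\|y\|_1,$$
and let $V_j\ge0$ be the maximum.

The first two terms total at most $\theta\|x\|_1+\frac12\|x\|_2^2\le\frac32$. So $V_j\le\frac32$ and $\|y_j\|_2^2\le3\lambda$. Also $y_0=0$, since $\|f\|_\infty\le\tau_0$. Put $v_j=V_{j+1}-V_j$. Strong concavity gives
$$v_j\ge\frac{\tau_j}2\|y_j\|_1+\frac{\|y_{j+1}-y_j\|_2^2}{2\lambda},\tag{8}$$
and optimality gives
$$\|f-\nabla\Psi(y_j)-y_j/\lambda\|_\infty\le\tau_j.\tag{9}$$

Let $w_j$ be the least positive multiple of $4^{-j}$ that is at least $\sum_{i\le j}2^{-(j-i)/19}v_i$. Then $\sum_jw_j\le C$. For $1\le d\le j$, (8) places $y_{j-d+1}-y_{j-d}$ in $R_d\mathcal K_{b_d}$, where
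$$R_d^2=2\lambda2^{d/19}w_j,\qquad b_d=18\cdot2^{d/19-2d}w_j/\tau_j^2.$$

Apply Lemma 4 with accuracy $\epsilon2^{-d/19}$, and sum over $d$. We obtain $\tilde y_j$ such that $e=U^*(y_j-\tilde y_j)$ has $\|e\|_{(s)}\le C\epsilon\sqrt{\lambda w_j}$. Given $j$ and $w_j$, there are at most $\exp(C\epsilon^{-18}4^jw_j\log D)$ choices of $\tilde y_j$.

Take $\epsilon=c\lambda^{-3/2}$, so that $\|e\|_{(s)}^2\le\min\{\frac14,w_j/(13\lambda^2)\}$. By (2), at most $s$ entries of $e$ exceed $\theta/2$ in modulus. At most $12\lambda s$ entries of $U^*y_j$ do so. Elsewhere, both $\operatorname{sh}(U^*y_j)$ and $\operatorname{sh}(U^*\tilde y_j)$ vanish. By (2) again, $\tilde f_j=\nabla\Psi(\tilde y_j)$ satisfies $\|\tilde f_j-\nabla\Psi(y_j)\|_2^2\le w_j/\lambda$.

Together with (8), (9) and Markov's inequality, this gives
$$\tau_j^2\,|\{|f-\tilde f_j|>3\tau_j\}|\le3w_j/\lambda.$$
Set $\lambda=C/\eta$ and $B_j=\{|\tilde f_j|\ge5\tau_j\}$. The first two bounds of (a) follow, since $\sum_j\tau_j^2|\{|f|\ge2\tau_j\}|\le1/3$.

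To define $L$, choose $j$ with probability $2^{-j-1}$, then the integer $h=4^jw_j$ with probability $2^{-h}$, and then $\tilde y_j$ uniformly. Let $e^{-L(B)}$ be the probability of producing $B$. Then $L(B_j)\le j+1+C_\eta4^jw_j\log D$, which gives the third bound.

*2) Proof of (b).* The atoms of $x$ express $f$ as the mean of a distribution $\pi_*$ on $4D+1$ fixed functions $a$, each bounded by $2\tau_0$. We maintain a distribution $\pi$ on these functions, initially uniform, with mean $f_\pi$.

For $j=0,1,\dots$, visit the points $g\in Q\cap B_j$ in a fixed order. While $|f(g)-f_\pi(g)|>2\tau_j$, choose $\omega\in\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}\,\omega(f(g)-f_\pi(g))\ge\tau_j$. Multiply $\pi(a)$ by $\exp(\tau_j\operatorname{Re}(\omega a(g))/(4\tau_0^2))$, and normalize. When the updates at $g$ end, put $g$ in $A_j$ if $|f_\pi(g)|\ge4\tau_j$. This ensures the stated inclusions.

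By Hoeffding's lemma, each update lowers the relative entropy of $\pi_*$ with respect to $\pi$ by at least $\tau_j^2/(8\tau_0^2)$. So the numbers $n_j$ of updates at level $j$ satisfy $\sum_j\tau_j^2n_j\le8\tau_0^2\log(4D+1)$.

To define $L_Q$, run this procedure at random. Choose the last level $j$ as before, and choose each $B_i$ with probability $e^{-L(B_i)}$. At each step, move to the next point with probability $e^{-\eta}$, and otherwise update with a uniform $\omega$. Let $e^{-L_Q(A)}$ be the probability that the last set is $A$. Then
$$L_Q(A_j)\le j+1+\sum_{i\le j}\big(L(B_i)+\eta|Q\cap B_i|+C_\eta n_i\big).$$
Multiply by $\tau_j^2$ and sum, using $\sum_{j\ge i}\tau_j^2=\frac43\tau_i^2$. ∎

### E. Proof of Lemma 6

We use the following form of Markov's inequality. If $L$ is a code and $\mathbb Ee^{Y_A}\le1$ for every $A$, then with probability at least $1-\delta$, all $A$ satisfy $Y_A\le L(A)+\log(1/\delta)$.

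With the sets of Lemma 5, put $\phi=\sum_j\tau_j^21_{B_j\cap\{|f|\ge8\tau_j\}}$. For every $T\subset G$,
$$0\le\phi\le2\tau_0^2,\qquad \sum_T\phi\ge\frac{\|f\|_T^2}{256}-\eta,\qquad \sum_j\tau_j^21_{A_j}\le\tfrac43|f|^2.\tag{10}$$

*1) Independent points.* Let $X_i$ be independent random points of $G$, each possibly absent. Suppose that $\sum_i\mathbb P(X_i=g)$ is at most $2p'$ on $G$ and at least $p'/2$ on $T$. Fix $\omega\in(0,1]$, and assume $s\log(D/\delta)\le c_\omega p'D$. We claim that, with probability at least $1-\delta$,
$$\sum_i|f(X_i)|^2\ge c\omega p'\quad\text{for all }f\in U\mathcal K_s\text{ with }\|f\|_T^2\ge\omega.\tag{11}$$

Take an independent copy $(X_i')$. Let $\nu,\nu'$ be the counting measures of the two samples, and let $Q$ be the set of all their points. With probability at least $1-\delta/2$, all sets $A,B$ satisfy
$$\begin{aligned}\nu(B),\ \nu'(B)&\le4p'|B|+L(B)+\log(6/\delta),\\ \nu'(A)\log\tfrac32&\le\nu(A)\log2+L_Q(A)+\log(6/\delta).\end{aligned}\tag{12}$$
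The first line uses $\mathbb Ee^{\nu(B)}\le e^{4p'|B|}$. For the second, condition on the unordered pairs $\{X_i,X_i'\}$. This fixes $Q$, and the independent swaps give $\mathbb E[(3/2)^{\nu'(A)}2^{-\nu(A)}]\le1$.

Suppose that $(X_i)$ violates (11), and fix a witness $f$. Let $\eta$ be a small multiple of $\omega$. By (10) and Chebyshev's inequality, $\sum_i\phi(X_i')\ge\omega p'/2048$ with conditional probability at least $1/2$. If (12) also holds, Lemma 5 gives
$$\frac{\omega p'}{2048}\le\sum_j\tau_j^2\nu'(A_j)\le C\sum_i|f(X_i)|^2+C\eta p'+C_\eta\frac sD\log\frac D\delta.$$
This is a contradiction for small enough constants. So half the failure probability of (11) is at most $\delta/2$, as claimed.

*2) Few missing pulses.* Let $q=1-u\in(0,e^{-2}]$, and apply Lemma 5 on $\mathbb Z_N$ with $Q=\mathbb Z_N$. We have $\mathbb E\,q^{-|A\setminus\Lambda|/2}\le e^{\sqrt q|A|}$. So, with probability at least $1-\delta$, all $A$ satisfy
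$$|A\cap\Lambda|\ge\frac{|A|}2-\frac{2(L_Q(A)+\log(1/\delta))}{\log(1/q)}.$$

Apply this to $A_j$, multiply by $\tau_j^2$, and sum. Let $U_N$ be the Fourier matrix of $\mathbb Z_N$, and let $s_1=cN\log(1/q)/\log(N/\delta)$. By (10), every unit vector $f\in U_N\mathcal K_{s_1}$ has $\|f\|_\Lambda\ge c$. By homogeneity,
$$\|z\|_2\le C\|U_Nz\|_\Lambda+s_1^{-1/2}\|z\|_1\qquad(z\in\mathbb C^N).\tag{13}$$

*3) The radar.* It suffices to show $\|Ux\|_\Omega^2\ge cp$ for all unit vectors $x\in\mathcal K_s$.

Suppose that $u\le1-e^{-2}$, so that $\Gamma\le3u$. Order the carriers in each pulse at random. For each $k$, the $k$th observations of the pulses satisfy step 1 with $p'=u/M$ and $T=G$. Use failure probability $\delta/K$, and sum (11) over $k$.

Suppose that $u>1-e^{-2}$, and let $T=\mathbb Z_M\times\Lambda$. For $u<1$ we may assume $s_1\ge4s$. Apply (13) to each range row of $x$. Parseval's identity and Minkowski's inequality give $\|Ux\|_T\ge c$. For $u=1$ this is trivial.

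Now generate the carriers of each pulse by splitting all carriers uniformly into $K$ groups of nearly equal size, and picking one from each group. By symmetry, the result is a uniform $K$-set. Given $\Lambda$ and the groups, step 1 applies with $p'=K/M$. Using $\delta/2$ at each stage completes the proof.

If observations instead survive individually, the same groups allow step 1 directly, with $p'=p$ and $T=G$. ∎

### F. Proof of Lemma 7

Let $\mathcal M$ be a symmetric convex body in the plane, and let $t\ge1$. By a volume argument, $(4t+1)^2$ translates of $\mathcal M/2$ cover $t\mathcal M$. Each contains at most $|\mathcal M\cap\mathbb Z^2|$ lattice points. Thus
$$|t\mathcal M\cap\mathbb Z^2|\le(4t+1)^2|\mathcal M\cap\mathbb Z^2|.\tag{14}$$

*1) Proof of (a).* After subtracting a supporting affine function at $g$, the values of $\psi$ on $g+\mathcal M_g$ lie in $[0,1]$. So $\Delta_{g'}\le2$ on $\mathcal M_g/2$, and convexity gives $\mathcal M_g/4\subset\mathcal M_{g'}$.

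Let $d=g'-g$ and $h\in\mathcal M_{g'}$. The point $g\pm h/2$ is the midpoint of $g'\pm h$ and $g-d$. Hence
$$\Delta_g(h/2)\le\tfrac12\Delta_{g'}(h)+\Delta_g(d)\le1.$$
This gives the other inclusion, and (14) gives $\kappa_{g'}\asymp\kappa_g$.

By these inclusions, $g\in g'+\mathcal M_{g'}/48$ implies $g'\in V_g$, while $g'\in W_g$ implies $g\in g'+\mathcal M_{g'}$. The counts follow. The last assertion follows by exchanging the order of summation.

*2) Proof of (b).* Among affine $\ell$ with $\ell(g)=\psi(g)+1$, minimize $\int_R(\ell-\psi)_+$. A minimizer exists because $g$ is interior to $R$. Put $\phi=\ell-\psi$. Differentiating in the slope shows that $g$ is the centroid of the convex body $Q=\{\phi\ge0\}$.

The centroid of a planar convex body has the classical property that $g+h\in Q$ implies $g-h/2\in Q$. Concavity and $\phi(g)=1$ then give $\phi\le3$. They also give $\Delta_g(h/2)\le2$, so $Q\subset g+4\mathcal M_g$. With (14), this bounds the sum.

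For $h\in\mathcal M_g$ we have $\phi(g+h)=2-\Delta_g(h)-\phi(g-h)\ge-2$. Hence $\phi(g+h/6)\ge1/2$.

*3) Proof of (c).* Define
$$w(g')=\sum_{\substack{i,j\in W_g\\ i+j=2g'}}H_{ij}=e^{-2\psi(g')}f(g')\sum_{h:\,g'\pm h\in W_g}e^{-\Delta_{g'}(h)}.$$
Then $|w|\le\kappa_g|f|$ everywhere. On $V_g$ the sum includes all lattice points of $\mathcal M_g/12\subset\mathcal M_{g'}$, so $|w|\ge c\kappa_ge^{-2\psi}|f|$ there.

Let $a_l$ be the columns of $A$ restricted to $W_g$. Their Fourier series on $\mathbb Z^2$ satisfy $\hat w(2\omega)=\sum_l\hat a_l(\omega)^2$. Hence $\int_{[0,1]^2}|\hat w|\le\mu(W_g)$.

Apply (3) to every modulation $g'\mapsto w(g')e^{2\pi\mathrm i\omega\cdot g'}$, and average over $\omega\in[0,1]^2$. Only the last term depends on $\omega$, and its average is $\sqrt{D/s}\int|\hat w|$. Dividing by $\kappa_g$ proves (c). ∎

### G. Proof of Theorem 8

Work on the event (3). By (4), $S/s$ is at most a small multiple of $\alpha^4$.

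*1) Arbitrary scenes.* Let $f$ be the difference of two responses, so that $\operatorname{rank}H(f)\le8S$. Put $E=p^{-1/2}\|f\|_\Omega$, and fix $\theta>E\sqrt{s/D}$. Choose a weight minimizing
$$\|e^{-\psi}H(f)e^{-\psi}\|_*+\theta\sum_{g\in G}\psi(g).$$
A minimizer exists, because the restrictions of weights to $G$ form a closed polyhedral cone on which the objective is coercive.

For real $\phi$, the factorization $H=AA^T$ gives
$$\|e^{-\epsilon\phi}He^{-\epsilon\phi}\|_*\le\sum_Ge^{-2\epsilon\phi}\mu,$$
with equality at $\epsilon=0$. If $\psi+\epsilon\phi$ agrees on $G$ with a weight for all small $\epsilon>0$, minimality therefore implies $2\sum_G\phi\mu\le\theta\sum_G\phi$.

We use two such directions. The first is $\phi=(\ell-\psi)_+$ from Lemma 7(b), for which the new weight is $(1-\epsilon)\psi+\epsilon\max\{\psi,\ell\}$. The second is $\phi=-1_{\{\psi>0\}}$, for which it is $(\psi-\epsilon)_+$. They yield
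$$\mu(W_g)\le C\theta\kappa_g,\qquad |\{g\in G:\psi(g)>0\}|\le2\|H\|_*/\theta.\tag{15}$$

For $t\ge1$, convexity gives $\Delta_g>t$ outside $t\mathcal M_g$. So (14) gives $\sum_he^{-2\Delta_g(h)}\le C\kappa_g$. Using Lemma 7(a), then Lemma 7(c) and (15), we obtain
$$\begin{aligned}\|H\|_F^2&\le C\sum_g\kappa_ge^{-4\psi(g)}|f(g)|^2\le C\sum_g\|e^{-2\psi}f\|_{V_g}^2\\&\le CDE^2+C\frac Ds\theta\|H\|_*.\end{aligned}\tag{16}$$

Put $X=\|H\|_*/(D\theta)$. Since $\|H\|_*^2\le8S\|H\|_F^2$, (16) gives $X^2\le C(S/s)(1+X)$. Hence $X\le\alpha^2/2$. By (15), $\psi$ vanishes at all but $\alpha^2D$ points of $G$.

Each $g\in G_\alpha$ has at least $4\alpha^2D$ lattice vectors $h$ with $g\pm h\in G$. At least $2\alpha^2D$ of them satisfy $\psi(g\pm h)=0$, so that $H_{g+h,g-h}=f(g)$. With (16), this gives
$$2\alpha^2D\|f\|_{G_\alpha}^2\le\|H\|_F^2\le CD^2\theta^2/s.$$
Letting $\theta$ decrease to $E\sqrt{s/D}$ proves part 1.

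*2) Separated scenes.* Let $P$ be the orthogonal projection onto the column space of $H(f)$. We first show that $P_{ii}\le CS/D$.

Each nonempty parity block is indexed by a box with sides at least $M/3$ and $N/3$. Its columns lie in the span of the $S$ exponentials on that box. Weight the box by a product of triangular probability windows, whose values are at most $C/D$. The weighted Gram matrix has unit diagonal, and its other entries are bounded by
$$C(1+M|r_l-r_{l'}|)^{-2}(1+N|v_l-v_{l'}|)^{-2}.$$
By separation, the off-diagonal row sums are at most $C/C_0\le1/2$. The unweighted Gram matrix is therefore at least $cD\,I$, and $P_{ii}\le CS/D$ follows.

Let $e\ne0$ vanish on $\Omega$, and apply Lemma 7 to $e$ with $\psi=0$. Choose $Y=PB$ with $\|B\|\le1$ and $\langle Y,H(e)\rangle=\|PH(e)\|_*$. Every row of $Y$ has squared norm at most $CS/D$.

Put $y(g')=\sum_{i+j=2g'}Y_{ij}$. For $g'\in V_g$, this sum has $\kappa_{g'}\le C\kappa_g$ terms, with row indices in $g+3\mathcal M_g$. Cauchy–Schwarz and (14) give $\|y\|_{V_g}\le C\kappa_g\sqrt{S/D}$. By Lemma 7(a) and (c),
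$$\|PH(e)\|_*\le C\sum_g\frac{\|y\|_{V_g}\|e\|_{V_g}}{\kappa_g}\le C\sqrt{S/s}\,\|H(e)\|_*\le\tfrac14\|H(e)\|_*.$$

Since $H(f)=PH(f)P^T$ and $H(e)$ is symmetric,
$$\begin{aligned}\|H(f+e)\|_*&\ge\|PH(f+e)P^T\|_*+\|(I-P)H(e)(I-P)^T\|_*\\&\ge\|H(f)\|_*+\|H(e)\|_*-3\|PH(e)\|_*>\|H(f)\|_*.\end{aligned}$$
So $f$ is the unique solution of (1).

*3) Scenes on the grid.* If $x\neq0$ and $Ux$ vanishes on $\Omega$, then (3) gives $\|x\|_2\le s^{-1/2}\|x\|_1$. Any $S$ entries of $x$ thus carry at most a fraction $\sqrt{S/s}<1/2$ of its $\ell_1$ norm. This is the null space property, which implies exact recovery by basis pursuit. ∎
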